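# The incomplete Traveling Tournament Problem in the plane: an approximation scheme for every fixed number of rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The incomplete Traveling Tournament Problem (iTTP) asks which games $n$ teams should play in $r$ rounds, and when and where, so that their road trips have minimum total length. We study this problem with venues in the Euclidean plane. We first show that it is $\mathcal{NP}$-hard there, even for two rounds. Then, we give a deterministic algorithm that finds a feasible timetable within a factor $1+\varepsilon$ of the optimum in time $n^{(r/\varepsilon)^{O(1)}}$. This is a polynomial-time approximation scheme for every fixed number of rounds, and a quasi-polynomial one for polylogarithmically many rounds. It holds for every limit on the length of road trips, and it relaxes no constraint. Each team may also have its own list of permitted home-away patterns and a bounded number of forbidden opponents. With such lists, no polynomial-time scheme exists for an unbounded number of rounds unless $\mathcal P=\mathcal{NP}$. Without lists, that case remains open.

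## 1 Introduction

In an incomplete round-robin tournament, each team meets only some of the other teams, and the organizer decides which. The format is meant for competitions with many teams and few rounds. The league phase of the UEFA Champions League has 36 teams and eight rounds, and youth competitions can have hundreds of teams. Since opponents can be chosen by their location, the format can save much travel (Li et al., 2025).

Devriesere et al. (2026a) combine this format with the road trips of the Traveling Tournament Problem (TTP; Easton et al., 2001). They call the result the incomplete Traveling Tournament Problem (iTTP), and prove that it is $\mathcal{NP}$-hard for two rounds and general distances. They also develop lower bounds and heuristics, which leave gaps of up to 36% on their instances, and they ask for stronger bounds and better solution strategies. Devriesere et al. (2026b) improve several upper bounds by local search. We are not aware of a published approximation guarantee for iTTP.

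More is known for the classic TTP, as surveyed by Van Bulck et al. (2026). With metric distances, it has a 5-approximation (Zhao and Xiao, 2025a). It has a polynomial-time approximation scheme (PTAS) if road trips contain at most two games (Thielen and Westphal, 2012), and it is APX-hard for larger limits (Zhao and Xiao, 2025b). These algorithms rely on every team visiting every other team, so they do not help to select opponents.

This paper shows that the gap between lower and upper bounds can be made arbitrarily small in polynomial time, provided that the venues lie in the plane and the number of rounds is fixed. Nothing is assumed about how the venues are distributed. The result also covers the HAP-set constrained travel minimization problem of Devriesere et al. (2026a), in which all home-away patterns (HAPs) are prescribed. Its exponent is large, so the contribution is theoretical.

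We use the shifted quadtree of Arora (1998). His patching argument, which limits how often a tour crosses the boundary of a cell, is not available here. For instance, if all teams in a cell must play at home in some round, then all their games in that round cross the boundary. Moreover, each road trip must return to its own team, and rematches can only be detected by remembering who has played whom. We deal with this in three steps.

1. A team needs to be remembered only where few nearby teams could take over its role. Elsewhere, a rematch can be removed afterwards by a cheap exchange.
2. A trip that is cut by a much larger cell, and whose participants are all replaceable, is broken into single games. A stopping time argument shows that this costs little, although replaceability depends on both the solution and the quadtree.
3. These single games form one transportation problem per round. For fixed $r$ and $\varepsilon$, the flow through the boundary of a cell can be described accurately enough with $O(\log n)$ bits.

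The second step builds on the treatment of badly cut points by Cohen-Addad (2020) and Cohen-Addad et al. (2021). Compact descriptions of boundary data, as in the third step, are used by Cohen-Addad et al. (2019) for facility location, by Cohen-Addad (2020) for capacitated clustering, and by Sitters (2025) for vehicle routing. Ours is a form of the linear grouping of Fernandez de la Vega and Lueker (1981).

In Section 2, we describe the problem, state the main theorem, and prove $\mathcal{NP}$-hardness in the plane. In Section 3, we show how to remove rematches. Section 4 introduces a relaxation and proves that it is nearly exact. In Section 5, we solve this relaxation and complete the proof.

## 2 Problem description

We first describe iTTP and a generalization (Section 2.1), and then discuss its complexity in the plane (Section 2.2).

### 2.1 The iTTP with lists

An iTTP instance has a set $T$ of $n$ teams, rounds $R=\{1,\dots,r\}$, a distance $d(t,u)$ between the venues of any two teams, and an integer $\lambda\ge1$. Both $n$ and $r$ are even, and $2\le r\le n-2$. A timetable must satisfy the following constraints.

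- **C1** No team plays more than $\lambda$ home games, or more than $\lambda$ away games, in a row.
- **C2** Every team plays once in every round.
- **C3** Every team plays $r/2$ of its games at home.
- **C4** No two teams meet twice.

For each maximal run of away games, a team makes a *road trip*: a closed walk from its own venue through the venues of its hosts, in order. Each step of this walk is a *leg*. The cost of a timetable is the total length of its trips, and OPT denotes the minimum cost. An instance is *Euclidean* if the venues are rational points in the plane, not necessarily distinct, and $d$ is the Euclidean distance.

Our algorithm handles a more general problem. A *type* is either a pair $(\mathrm H,s)$ with $s\in R$, or a pair $(\mathrm A,I)$ with $I\subseteq R$ a nonempty interval. The first stands for a home game in round $s$, and the second for a road trip during $I$. There are at most $2r^2$ types. A *pattern* is a set of types that covers each round exactly once.

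**Incomplete Traveling Tournament Problem with lists (iTTP-L)**

**Input:** Teams $T$ with their distances, $r\ge2$ rounds, a list $\mathcal H_t$ of patterns for each $t\in T$, and a set of forbidden pairs of teams, in which each team occurs at most $\Delta$ times.

**Output:** A pattern from $\mathcal H_t$ for each team $t$, and for each round a bijection between the home teams and the away teams. No pair may meet twice, and no forbidden pair may meet. Each team makes one road trip for each away type in its pattern, and the total length of the trips is to be minimized.

We obtain iTTP by setting $\Delta=0$ and listing the at most $2^r$ HAPs that satisfy C1 and C3, with their maximal away runs as intervals. Lists of size one give the HAP-set constrained problem. If all intervals have length one, teams return home after every game. Our main result is the following.

**Theorem 2.1.** *There is a deterministic algorithm that, given a Euclidean iTTP-L instance and $0<\varepsilon<1$, either correctly reports that the instance is infeasible or returns a timetable of cost at most $(1+\varepsilon)\mathrm{OPT}$. Its running time is*
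$$n^{((r+\Delta)/\varepsilon)^{O(1)}}$$
*times a polynomial in the input size. In particular, Euclidean iTTP has a PTAS for every fixed $r$ and every $\lambda$, and a quasi-polynomial approximation scheme if $r\le(\log n)^{O(1)}$.*

Dividing the cost of the output by $1+\varepsilon$ gives a lower bound within that factor of OPT. In contrast, the Independent and Dependent Lower Bounds of Devriesere et al. (2026a) can be off by any factor. Indeed, if two venues host $r+1$ teams each, both bounds are zero, while every round needs a game between the two venues.

### 2.2 Complexity in the plane

We now show that Theorem 2.1 cannot be improved to an exact polynomial-time algorithm, or to a fully polynomial scheme, unless $\mathcal P=\mathcal{NP}$.

**Theorem 2.2.** *Euclidean iTTP is $\mathcal{NP}$-hard for $r=2$ and every $\lambda\ge1$. In this case it has no fully polynomial-time approximation scheme unless $\mathcal P=\mathcal{NP}$.*

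*Proof.* We reduce from the following problem, which is $\mathcal{NP}$-complete (Moore and Robson, 2001).

**Cubic Planar Monotone 1-in-3 SAT.**
*Input.* Clauses of three distinct unnegated variables, such that each variable occurs in three clauses and the incidence graph is planar.
*Question.* Is there an assignment that makes exactly one variable of each clause true?

We first build a planar graph $G$ of maximum degree three that has two disjoint perfect matchings if and only if the answer is yes. Two such matchings exist exactly when $G$ has a 2-factor all of whose cycles are even.

For each clause, take a plane $K_4$ and call its three outer edges *ports*. A 2-factor of $K_4$ is a 4-cycle that omits exactly one port, and any port can be the omitted one.

For each variable, take a hexagon $v_1\dots v_6$ with ports $v_1v_2$, $v_3v_4$ and $v_5v_6$. Inside the hexagon, join the ends of each port by a path with two new vertices. This gadget has exactly two 2-factors. One uses all ports and consists of three 4-cycles. The other uses no port and is a 12-cycle.

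For each occurrence of a variable in a clause, connect a port of the one to a port of the other by a ladder, following the planar embedding. (The ladder is adapted from Garey et al., 1976.) Subdivide the two ports by $a_1,\dots,a_4$ and $b_1,\dots,b_4$. Join $a_i$ to $b_i$ by a rung with one interior vertex if $i$ is odd, and two if $i$ is even. This completes $G$, which has an even number of vertices.

A 2-factor of $G$ contains all rungs. Hence, on each subdivided port it uses either the first, third and fifth edges, in which case we call the port *taken*, or the second and fourth edges. The taken ports, together with the other gadget edges that are used, form a 2-factor of each original gadget. If both ports of a ladder are taken, or neither is, then two consecutive rungs lie on a 7-cycle of the 2-factor. So if all cycles are even, exactly one port of each ladder is taken. Setting a variable to true when its ports are taken then solves the instance.

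Conversely, a solution selects a 2-factor in each gadget such that exactly one port of each ladder is used. Rerouting that port through all 14 vertices of its ladder keeps all cycles even.

We now place teams in the plane. A planar graph of maximum degree at most four has an orthogonal grid drawing of polynomial area, which can be found in polynomial time (Valiant, 1981). Scale such a drawing of $G$ by 20, and center a disc of radius 1 at each of its points with two even coordinates. On each edge, measured from one of its ends, replace the discs at distances 8 and 10 by a single disc of radius 2 at distance 9. Any two discs are now tangent or more than $4/5$ apart.

The tangency graph $G'$ arises from $G$ by subdividing each edge with an even number of vertices. Thus the perfect matchings of $G$ and $G'$ correspond to each other, and an edge of $G$ is used if and only if the third edge of its path in $G'$ is used. This third edge joins the discs at distances 4 and 6. Put one team at the center of each of these discs, and three teams at the center of every other disc. The number of teams is even. Let $Y$ be the sum of all radii.

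Since $r=2$, the cost of a timetable is twice the total length of its games. Each disc holds an odd number of teams, so in each round it takes part in a game with another disc. Hence the games of a round have total length at least $Y$. They have total length at least $Y+4/5$ unless the games between discs form a perfect matching of $G'$. A timetable of cost less than $4Y+1$ therefore gives two perfect matchings of $G$, and C4 for the single teams makes them disjoint.

Conversely, suppose that $G$ has disjoint perfect matchings, and use the corresponding matchings of $G'$ in the two rounds. In a disc with three teams, let team $s$ play the outside game of round $s$, while the other two play each other. No pair meets twice. The games form cycles, and orienting each cycle gives every team one home game and one away game. This timetable has cost $4Y$. As $Y$ is polynomially bounded, both claims follow. ∎

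## 3 Removing rematches

Suppose that a pattern has been chosen for each team. A *slot* is a pair $(t,\theta)$, where $\theta$ is a type in the pattern of team $t$. It is located at the venue of $t$. From now on, a *trip* is a set consisting of one away slot, of some type $(\mathrm A,I)$, and one home slot of type $(\mathrm H,s)$ for each $s\in I$. Its *games* pair the away slot with each of the home slots.

A *draft* is a choice of permitted patterns together with a partition of all slots into trips. A timetable is thus a draft in which no pair of teams meets twice and no forbidden pair meets. Throughout, we set
$$K=2r(r+\Delta)+1 .$$
The next lemma turns a draft into a timetable without changing any pattern. It holds for any metric.

**Lemma 3.1.** *Suppose that some slots of a draft are marked. For each marked slot $x$, let $\rho(x)$ be such that at least $K$ slots of its type lie within distance $\rho(x)$ of $x$. Suppose also that*

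1. *in each trip, the unmarked home slots belong to distinct teams, and*
2. *the games with two unmarked slots are between pairs of teams that are distinct and not forbidden.*

*Then we can find in polynomial time a timetable whose cost exceeds that of the draft by at most $4\sum_{x\text{ marked}}\rho(x)$.*

*Proof.* Call a game *clean* if its pair of teams is not forbidden and meets in no other game. Let $N(t)$ consist of the current opponents and the forbidden opponents of $t$, so $|N(t)|\le r+\Delta$.

We process each marked slot $x$ once, starting with the home slots. We choose a slot $y$ of the same type within distance $\rho(x)$, and let $x$ and $y$ trade places in their trips. Each of the two trips becomes at most $2\rho(x)$ longer. We will choose $y$ so that the pairs in the new games are distinct, are not forbidden, and did not meet before the exchange. Then all new games are clean, and all other clean games stay clean.

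Let $x$ be a home slot of team $t$, visited by $t'$. Consider a candidate $y$ of team $u$, visited by $u'$. It is suitable if $u\notin N(t')$ and $u'\notin N(t)$. This excludes at most $2(r+\Delta)<K$ candidates, including $x$ itself.

After all marked home slots have been processed, every game that is not clean is an original game with an unmarked home slot. By condition 1, no trip now visits a team twice. Exchanging away slots preserves this property.

Next, let $x$ be an away slot of team $t$, whose trip has the set of hosts $U$. Consider a candidate $y$ of team $v$, whose trip has the set of hosts $W$. We require that $v\notin\bigcup_{u\in U}N(u)$ and $W\cap N(t)=\emptyset$. The first requirement excludes at most $r(r+\Delta)$ candidates, including $x$. The second excludes at most as many, since each team is a host in at most $r$ trips. Hence some candidate remains. The new pairs are distinct, because $t\ne v$, both teams are away throughout the interval, and neither trip repeats a host.

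At the end, a game that is not clean must be an original game with two unmarked slots. By condition 2 its pair is not forbidden, so that pair meets in a second game. The second game is not clean either, so it is also an original game with two unmarked slots. This contradicts condition 2. ∎

As a first application, we show that a restriction on $r$ is needed in Theorem 2.1.

**Theorem 3.2.** *If $r$ is part of the input, deciding whether an iTTP-L instance is feasible is $\mathcal{NP}$-hard. This holds even if $\Delta=0$, all venues coincide, and each list has at most two patterns, all of which satisfy C3 and C1 with $\lambda=2$.*

*Proof.* We reduce from Exact Cover (Karp, 1972), with sets $S_1,\dots,S_p\subseteq E=\{1,\dots,q\}$ and $p\ge2$. Let $r=2q$. For $X\subseteq E$, let $\pi(X)$ be the HAP that reads HA in rounds $2e-1,2e$ if $e\in X$, and AH otherwise. Team $j\le p$ has the list $\{\pi(\emptyset),\pi(S_j)\}$. Add $K+p-2$ teams with the list $\{\pi(E)\}$, and $K$ teams with the list $\{\pi(\emptyset)\}$.

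Exactly half of the teams are at home in every round if and only if the chosen sets $S_j$ cover each element once. So a timetable gives an exact cover, and an exact cover gives a draft. This draft has at least $K$ home slots in each round. Lemma 3.1, with all home slots marked, turns it into a timetable. ∎

## 4 A nearly exact relaxation

In this section, we assume that the instance is *normalized*. This means that the venues are distinct points of $\{0,\dots,2^h-1\}^2$ for some $h\ge1$, and that $d(x,y)=\lceil\|x-y\|_2\rceil$. This is a metric on $\mathbb Z^2$, and it lies between the $\ell_\infty$ and $\ell_1$ distances. We justify the assumption in Section 5.2. We identify teams with their venues, and set
$$k=\lceil\log_2(r^2/\varepsilon)\rceil,\qquad m=\lceil rh/\varepsilon\rceil,\qquad B=40\,r^3K\,16^k .$$
All constants hidden by $O(\cdot)$ are absolute.

### 4.1 Cells and charges

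Fix a *shift* $\sigma\in\{0,\dots,2^h-1\}^2$. For $0\le i\le h$, the *cells* of level $i$ are the sets
$$\sigma+2^iw+\{0,\dots,2^i-1\}^2,\qquad w\in\mathbb Z^2 .$$
The *root*, of level $h+1$, is the set $\sigma-(2^h,2^h)+\{0,\dots,2^{h+1}-1\}^2$. It consists of four cells of level $h$ and contains all teams. The cells that contain a team form a tree in which each cell has at most four children.

The *anchor* $z(Q)$ of a cell $Q$ is its lower left point. Any two points of a cell of level $i$ are at $\ell_1$ distance less than $2^{i+1}$.

Given the patterns, a cell is *crowded for* a type $\theta$ if it contains at least $K$ slots of type $\theta$. Its ancestors are then crowded for $\theta$ too. A cell of level 0 is never crowded.

A *charge* is a function $\mathbb Z^2\to\mathbb Z$ with finite support. If $\alpha$ and $\beta$ are multisets of points of equal size, let $\|\alpha-\beta\|$ be the minimum total $\ell_1$ length of a perfect matching between them. This is the usual transportation norm. It depends only on the charge $\alpha-\beta$, and it satisfies the triangle inequality. We set $\|\nu\|=\infty$ if the values of $\nu$ do not sum to zero.

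A *boundary point* of a cell is a point of the cell with a grid neighbor outside it.

**Lemma 4.1.** *For each cell $Q$ of level $i\ge1$, we can list a family $\mathcal F(Q)$ of at most $(n+1)4^m$ multisets, including the empty one, with the following property. For every multiset $\alpha$ of at most $n$ boundary points of $Q$, some $\tilde\alpha\in\mathcal F(Q)$ satisfies $\|\alpha-\tilde\alpha\|\le8|\alpha|2^i/m$.*

*Proof.* Number the $P<2^{i+2}$ boundary points $0,\dots,P-1$ around the cell. Call the multiples of $\lceil P/m\rceil$ *portals*. There are at most $m$ portals.

Let $F=|\alpha|\ge1$. Sort $\alpha$ and cut it into at most $m$ consecutive blocks of $\lceil F/m\rceil$ points, where the last block may be smaller. Move every point to the first point of its block. At most $F/m$ points move in each block, and the spans of the blocks sum to at most $P$. So this costs at most $FP/m$. Then move every point back to the last portal at or before it, which costs at most $FP/m$ again.

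The result is determined by $F$ and by a nondecreasing sequence of portals, one per block. For each $F$, there are at most $4^m$ such sequences. ∎

Let $\mathcal M(Q)$ be the set of differences of two members of $\mathcal F(Q)$.

### 4.2 Plans

A *token* is a pair $(\theta,C)$ of a type and a cell. It stands for a slot of type $\theta$ somewhere in $C$. The token is *named* if $C$ has level 0, in which case it identifies a team. Otherwise it is *anonymous*.

A *plan* chooses a permitted pattern for each team and then processes the tree from the leaves up. Each cell $Q$ passes to its parent a multiset $\mathcal O(Q)$ of tokens and a charge $\mu_{Q,s}$ for each round $s$. A leaf passes up one named token for each slot of its team, and zero charges.

A cell $Q$ of level $i\ge1$ collects the tokens of its children in a pool, and starts with $\nu_{Q,s}=0$ for all $s$. It then performs any sequence of the following operations.

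- **Blur.** If $Q$ is crowded for $\theta$, replace a token $(\theta,C)$ by $(\theta,Q)$. Pay $8r2^i$.
- **Release.** Remove a token $(\theta,Q)$, at no cost. If $\theta=(\mathrm H,s)$, add $+1$ at $z(Q)$ to $\nu_{Q,s}$. If $\theta=(\mathrm A,I)$, add $-1$ at $z(Q)$ to $\nu_{Q,s}$ for each $s\in I$.
- **Assemble.** Remove a token $((\mathrm A,I),C)$ and a token $((\mathrm H,s),C_s)$ for each $s\in I$. The named ones among these home tokens must belong to distinct teams. Pay the length of the closed walk from $z(C)$ through the points $z(C_s)$, in order. If the away token is named, *record* the pairs that its team forms with the teams of the named home tokens.

The remaining pool is $\mathcal O(Q)$. Finally, for each round $s$, the cell chooses $\mu_{Q,s}\in\mathcal M(Q)$ and pays $2\|D_{Q,s}\|$, where
$$D_{Q,s}=\nu_{Q,s}+\sum_{Q'\text{ child of }Q}\mu_{Q',s}-\mu_{Q,s}. \tag{1}$$

The cost of a plan is the sum of its payments. A plan is *valid* if its cost is finite, the root passes up no tokens and zero charges, and no recorded pair is forbidden or recorded twice. It is *narrow* if every $\mathcal O(Q)$ contains at most $B$ distinct tokens. Their multiplicities may be large.

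**Lemma 4.2.** *A valid plan can be turned in polynomial time into a timetable of no greater cost.*

*Proof.* Follow each slot through the plan, choosing arbitrarily among identical tokens. Every slot is eventually assembled or released. Mark the slots that are blurred at least once, which include all released slots. If the last blur of $x$ takes place at level $i$, set $\rho(x)=2^{i+1}$. The cell of that blur is crowded, so $\rho(x)$ is as required in Lemma 3.1. Moreover, $x$ is within $\rho(x)$ of the anchor of its final token.

Each assembly gives a trip. Its length exceeds the payment by at most $2\rho(x)$ for each of its marked slots $x$.

For the released slots, the charges $\mu$ cancel when we sum (1) over all cells. Hence
$$\Big\|\sum_Q\nu_{Q,s}\Big\|\le\sum_Q\|D_{Q,s}\| .$$
So we can match the released home slots of round $s$ with the released away slots whose interval contains $s$, such that the total distance between their anchors is at most the right-hand side. Doing so for all rounds groups the released slots into trips. By the triangle inequality, a trip is at most twice as long as the sum of the distances from its visitor to its hosts. Thus these trips cost at most the payments for (1), plus $2r\rho(x)$ for each released slot $x$.

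We now have a draft. The rules for assembling and recording give conditions 1 and 2 of Lemma 3.1. After applying that lemma, the cost not yet accounted for is at most $(2r+4)\rho(x)$ per marked slot $x$. Since $r\ge2$, this is at most $8r2^i$, which was paid at the last blur of $x$. ∎

### 4.3 Strength of the relaxation

We now prove that little is lost by considering only narrow plans.

**Theorem 4.3.** *If a normalized instance is feasible, then for some shift there is a valid narrow plan of cost at most $(1+O(\varepsilon))\mathrm{OPT}$.*

*Proof.* Fix an optimal timetable, use its patterns, and choose the shift uniformly at random. We construct a valid narrow plan for every shift and bound its expected cost.

*Step 1: loose and firm trips.* Let $p$ be a trip of the timetable. It has at most $r$ games and at most $r+1$ slots. Let $\ell(p)\ge2$ be its length, and let $b(p)=\lceil\log_2\ell(p)\rceil$.

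Define $\tau(p)$ as the least level $i$, with $b(p)\le i\le h$, at which every slot of $p$ lies in a cell that is crowded for its type. Set $\tau(p)=\infty$ if there is no such level. Call $p$ *loose* if $\tau(p)+k\le h$ and the teams of $p$ do not all lie in one cell of level $\tau(p)+k$. Otherwise, call $p$ *firm*.

The *end level* $e(p)$ is $\tau(p)$ for a loose trip. For a firm trip, it is the level of the smallest cell that contains all its teams. In both cases,
$$1\le e(p)\le\tau(p)+k. \tag{2}$$

Draw the horizontal and vertical lines that separate the cells of level $i$ at half-integer coordinates. Let $N_i(p)$ be the number of these lines that meet the bounding box of the teams of $p$, and put $Z_i(p)=2^iN_i(p)$. Then $Z_0(p)$ is the width plus the height of the box, which is at most $\ell(p)$.

The cells of level at most $i$ are determined by $\sigma\bmod2^i$. Given this residue, for $i<h$, each line of level $i$ is a line of level $i+1$ with probability $1/2$. Therefore $Z_0(p),\dots,Z_h(p)$ is a martingale, and
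$$\mathbb E[Z_i(p)]\le\ell(p)\qquad(0\le i\le h). \tag{3}$$
Whether $\tau(p)\le i$ depends only on $\sigma\bmod 2^i$. So $\tau'=\min\{\tau(p)+k,h\}$ is a bounded stopping time. If $p$ is loose, then $Z_{\tau'}(p)\ge2^{\tau(p)+k}$. Optional stopping gives
$$\mathbb E\big[2^{\tau(p)}\,;\ p\text{ is loose}\big]\le2^{-k}\,\mathbb E[Z_{\tau'}(p)]\le2^{-k}\ell(p). \tag{4}$$

*Step 2: the operations.* We blur a slot of $p$ at every level $i$ with $1\le i\le\min\{b(p)-k,\,e(p)\}$ at which its cell is crowded for its type. We call these blurs *routine*. If $p$ is firm, we then assemble it at level $e(p)$. If $p$ is loose, we blur and release each of its slots at level $e(p)=\tau(p)$. The definition of $\tau(p)$ ensures that this is allowed.

Every assembly is a trip of the timetable. Hence its hosts are distinct, and no recorded pair is forbidden or recorded twice. No token leaves the root.

*Step 3: the plan is narrow.* Let $Q$ be a cell of level $i\le h$. The tokens in $\mathcal O(Q)$ stand for the slots in $Q$ whose trip $p$ has $e(p)>i$. We distinguish two cases.

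First, consider such slots with $b(p)>i-k$. Let $g=\min\{i,\,b(p)-k\}$, so that $g>i-2k$. If $g\ge1$ and the slot's cell of level $g$ is crowded for its type, then its token carries that cell. There are fewer than $16^k$ cells of level above $i-2k$ in $Q$, so this gives at most $2r^216^k$ distinct tokens. Otherwise, the token is named, and the slot's cell of level $\max\{0,i-2k\}$ is not crowded for its type. There are at most $16^k$ cells of this level in $Q$, and each contains at most $2r^2(K-1)$ such slots. In total, the first case gives at most $2r^2K16^k$ distinct tokens.

Second, consider such slots with $b(p)\le i-k$. By (2), we have $\tau(p)>i-k$. Hence some slot $y$ of $p$ lies in a cell of level $i-k$ that is not crowded for the type of $y$. Since $\ell(p)\le2^i$, the slot $y$ lies in $Q$ or in one of its eight neighbors of level $i$. These nine cells contain at most $9\cdot4^k\cdot2r^2K$ such slots $y$. Each belongs to one trip, and a trip has at most $2r$ slots. So the second case gives at most $36r^3K4^k$ tokens.

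The two bounds sum to at most $B$.

*Step 4: the charges.* We first define ideal charges $\mu^*_{Q,s}$, which need not lie in $\mathcal M(Q)$. Consider a game of a loose trip $p$ in round $s$, with host $u$ and visitor $t$, and write $\tau=\tau(p)$. Fix a grid path from $u$ to $t$ that is monotone in both coordinates. Its length is at most $\ell(p)\le2^\tau$.

Let $Q$ be a cell of level at least $\tau$ that contains exactly one of $u$ and $t$. If $u\in Q$, the path meets $Q$ in an initial piece, and the game contributes $+1$ to $\mu^*_{Q,s}$ at the last point of that piece. If $t\in Q$, the path meets $Q$ in a final piece, and the game contributes $-1$ at the first point of that piece. In both cases, this point is a boundary point of $Q$. The leaves and the root receive no contributions.

We bound what this game contributes to the norms of the expressions (1), evaluated with $\mu^*$. If $u$ and $t$ share a cell of level $\tau$, the two released units cancel there. Otherwise, at level $\tau$ each unit moves from an anchor to the path, over a distance of at most $2^{\tau+1}$. At later levels, the two units move towards each other along the path. They cancel in the smallest cell that contains both teams. The total distance is at most $2\cdot2^{\tau+1}+2^\tau$. Hence, with ideal charges, the payments for (1) are at most $10r2^{\tau(p)}$ per loose trip $p$.

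We now round the charges. Write $\mu^*_{Q,s}=\alpha-\beta$, where $\alpha$ collects the positive contributions and $\beta$ the negative ones. Both have at most $n$ points. Let $F_{Q,s}=|\alpha|+|\beta|$, and take $\mu_{Q,s}=\tilde\alpha-\tilde\beta$ from Lemma 4.1. This charge occurs in (1) for $Q$ and for its parent. So if $Q$ has level $i$, the payments grow by at most $32F_{Q,s}2^i/m$.

A game of $p$ contributes to at most two cells of level $i$, and only if $N_i(p)\ge1$. The total increase is therefore at most
$$\frac{64r}{m}\sum_p\sum_{i=1}^hZ_i(p).$$
By (3), its expectation is at most $(64rh/m)\,\mathrm{OPT}\le64\varepsilon\,\mathrm{OPT}$. All payments are finite, so the plan is valid.

*Step 5: the remaining cost.* The routine blurs of a trip $p$ cost at most
$$(r+1)\cdot8r\cdot2^{b(p)-k+1}=O\big(r^22^{-k}\ell(p)\big).$$
If $p$ is firm, each of its slots is within $2^{b(p)-k+1}$ of the anchor of its token. Its assembly thus costs at most $\ell(p)+O(r2^{-k}\ell(p))$. If $p$ is loose, its final blurs and its ideal charges cost $O(r^22^{\tau(p)})$. By (4), this adds $O(r^22^{-k}\ell(p))$ in expectation.

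Since $r^22^{-k}\le\varepsilon$ and $\sum_p\ell(p)=\mathrm{OPT}$, the expected cost of the plan is at most $(1+O(\varepsilon))\mathrm{OPT}$. Some shift does at least as well. ∎

## 5 Solution strategy

In Section 5.1, we find a cheapest valid narrow plan by dynamic programming. In Section 5.2, we reduce arbitrary Euclidean instances to normalized ones.

### 5.1 Computing a cheapest plan

**Lemma 5.1.** *Consider a normalized instance with $h=O(\log(nr/\varepsilon))$ and a fixed shift. We can find a cheapest valid narrow plan, or determine that none exists, in time $n^{((r+\Delta)/\varepsilon)^{O(1)}}$ times a polynomial in the input size.*

*Proof.* The *state* of a cell $Q$ consists of

1. the number of slots of each type in $Q$;
2. the multiset $\mathcal O(Q)$;
3. the pairs recorded in $Q$ or its descendants for which both teams still have a named token in $\mathcal O(Q)$;
4. the charges $\mu_{Q,s}$ for $s\in R$.

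The state is all that the rest of the plan needs to know about $Q$. Item 1 determines which cells are crowded. To see that item 3 suffices, suppose that a pair recorded in the subtree of $Q$ is recorded again outside it. Both teams lie in $Q$, and the second recording uses a named token of each. These tokens must belong to $\mathcal O(Q)$, so the pair is part of the state.

There are at most $2r^2n(h+2)$ possible tokens, and each has multiplicity at most $n$. Hence the number of states of a cell is at most
$$(n+1)^{2r^2}\cdot\big(2r^2n^2(h+2)+1\big)^B\cdot2^{B^2}\cdot\big((n+1)^216^m\big)^r .$$
We have $B=((r+\Delta)/\varepsilon)^{O(1)}$ and $16^m=(nr/\varepsilon)^{O(r/\varepsilon)}$. So this number is within the claimed bound.

For each state, we compute the least cost with which it can be reached. At a leaf, we go through the list of its team. At any other cell $Q$, we try all combinations of states of its children.

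Fix such a combination. At most $4B+2r^2$ distinct tokens can ever occur in the pool, and at most $4B$ teams have named tokens in it. A *configuration* specifies the current pool, the recorded pairs among these teams, and the $r$ integers $\nu_{Q,s}(z(Q))$. There are at most
$$(n+1)^{4B+2r^2}\,2^{16B^2}\,(2n+1)^r$$
configurations. Each operation leads from one configuration to another at a nonnegative cost. We omit the assemblies that would record a forbidden pair or record a pair again. A shortest path computation then gives the least cost of reaching every configuration.

For each configuration with at most $B$ distinct tokens, we try all choices of the charges $\mu_{Q,s}$ and evaluate (1) by a minimum weight matching. At the root, we take the cheapest state with no tokens and zero charges. ∎

### 5.2 Proof of Theorem 2.1

Suppose first that the instance is feasible, and let $\Lambda\le\mathrm{OPT}$ be the length of the longest leg in an optimal timetable. We try all $O(n^2)$ possible values of $\Lambda$.

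Join two teams if their distance is at most $\Lambda$, and consider the connected components. Every trip of the optimal timetable stays within one component. The components are therefore feasible iTTP-L instances whose optima sum to OPT. Each has diameter at most $n\Lambda$, and we solve them separately.

If $\Lambda>0$, choose a rational $\delta$ between $\varepsilon\Lambda/(2n^2r)$ and $\varepsilon\Lambda/(n^2r)$. Move the teams to distinct points of $\delta\mathbb Z^2$, each over a distance of at most $nδ$. This is possible by rounding a team to the nearest grid point and moving right until a free point is found. Then round all distances up to multiples of $\delta$. Each leg changes by at most $3n\delta$, and a timetable has at most $nr$ legs. So the cost of any timetable changes by at most $3\varepsilon\,\mathrm{OPT}$. After scaling by $1/\delta$ and translating, each component is normalized with $2^h=O(n^3r/\varepsilon)$.

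If $\Lambda=0$, all timetables of a component have cost zero. In this case, we normalize a component by placing its teams at consecutive grid points.

For each component, we apply Lemma 5.1 to all $4^h$ shifts, and convert the cheapest plan into a timetable by Lemma 4.2. By Theorem 4.3, for the correct $\Lambda$, the union of these timetables has cost at most $(1+O(\varepsilon))\mathrm{OPT}$ in the original instance.

We return the best timetable over all values of $\Lambda$, comparing costs with distances computed to relative precision $\varepsilon/2$. By Lemma 4.2, every timetable that we obtain is feasible. If no value of $\Lambda$ yields a timetable for all components, the instance is infeasible. Dividing $\varepsilon$ by a suitable absolute constant completes the proof. ∎

## 6 Conclusion

We showed that iTTP in the Euclidean plane has a PTAS for every fixed number of rounds, and that it is $\mathcal{NP}$-hard already for two rounds. The scheme chooses opponents, rounds, venues and road trips together. It also accommodates prescribed home-away patterns and a bounded number of forbidden opponents per team.

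Our results do not give a polynomial-time scheme when the number of rounds grows with the number of teams. By Theorem 3.2, such a scheme would have to use the specific form of Constraints C1 and C3. It is also open whether a PTAS exists in three dimensions, since Lemma 4.1 uses that the boundary of a cell is a curve. Finally, Lemma 3.1 may be useful in computations: an integer program can ignore rematches in crowded areas and repair them afterwards at a known cost.
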